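# Controlling Expected Cumulative Risk for Every Patient Profile: Optimal Rates for Learning Dynamic Treatment Regimens

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A bound on the average risk in a population does not protect an individual patient. We study dynamic treatment regimens that maximize reward while keeping several cumulative risks below given thresholds at every value of a $d$-dimensional baseline profile. Risk and reward are averaged over the trial data as well as over the new patient's outcomes. We assume a sequentially randomized trial of size $n$, a profile density with known bounds, risks that are $\beta$-Hölder in the profile with known constants, and one regimen known to be strictly safe. The risks can then be estimated only at rate $n^{-\beta/(2\beta+d)}$. We show that they can be controlled exactly, in finite samples, at a smaller cost. Any unconstrained learner can be converted into a procedure that meets all the constraints. For almost every threshold, its regret exceeds the learner's largest regret over composite outcomes by $O(n^{-\beta/(\beta+d)})$, and this term cannot be improved in general. With finitely many treatment plans, smooth rewards, and margin exponent $\alpha$ in an arbitrary target population, the minimax regret is $n^{-\beta(1+\alpha)/(2\beta+d)}+n^{-\beta/d}$ up to logarithmic factors.

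**KEYWORDS:** Benefit-risk tradeoff; Individual-level constraint; Minimax regret; Multistage decision-making; Undersmoothing

## 1. Introduction

A dynamic treatment regimen (DTR) chooses each treatment from the history recorded so far. When only efficacy matters, it can be estimated by regression (Murphy 2003; Qian and Murphy 2011) or by weighted classification (Zhao et al. 2015). Effective treatments, however, often cause harm that builds up over time. Intensified insulin therapy, for instance, improves glycemic control and also increases body weight.

Liu et al. (2023) addressed this conflict by maximizing reward subject to a bound on the mean cumulative risk. Related formulations cover a single stage (Wang, Fu, and Zeng 2018; Fuentes-Vicente et al. 2026) and stagewise risks (Liu et al. 2024). These constraints concern population averages. A regimen can satisfy them by exposing one group to high risk and another to low risk, and it can violate them when moved to a new population. A clinical limit on weight gain is meant for each patient. Zhu et al. (2024) accordingly proposed outcome weighted learning with individual-level constraints. To our knowledge, the smallest loss of reward at which such constraints can be enforced has not been determined.

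The apparent obstacle is estimation. A $\beta$-smooth risk function of a $d$-dimensional profile can be estimated only to order $n^{-\beta/(2\beta+d)}$ (Stone 1980), and a safety allowance of that size costs as much in reward. We show that this barrier is real for high-probability guarantees of the form used by Liu et al. (2023). However, the constraint is itself an expectation, and it already averages over any coin flips in the regimen. It is therefore natural to require that a new patient's expected risk, averaged over the trial as well, be below the threshold.

This is the criterion of conformal risk control (Angelopoulos et al. 2024). Recent work extends that method to non-monotone losses (Angelopoulos 2026; Aldirawi, Li, and Guo 2026). Closest to our setting, Joshi et al. (2026) bound the expected excess risk of a thresholded policy by $O(\log n/n)$ under regularity conditions. Those results control risks averaged over a population or over finitely many groups. We require exact control at each of a continuum of profiles, and we compare reward with that of the best feasible regimen.

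We make three contributions. First, we give a procedure that carries the unspent risk budget through a sequence of corrections and meets every constraint at every sample size. It pays for the bias of the risk estimate in full, but at almost every threshold it pays only for the variance of the estimate, not its standard deviation. The resulting cost, on top of the regret of an unconstrained learner, is $n^{-\beta/(\beta+d)}$. Second, for a nondegenerate binary risk, we prove a matching lower bound at each law in the interior of the model whose benefit-risk frontier is strictly curved. An example shows that our dependence on the number of stages is also sharp. Third, for finitely many plans with smooth rewards, we determine the minimax regret under a margin condition, up to logarithms. The constraints then add only $n^{-\beta/d}$, the error of interpolation from noiseless data, to the usual rate of unconstrained learning.

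Several ingredients are borrowed. Re-solving with the remaining budget is used in revenue management (Jasin and Kumar 2012), and randomized telescoping sums are used in unbiased simulation (Rhee and Glynn 2015). Undersmoothing is a classical way to improve coverage (Hall 1992). Our lower bounds use change-of-measure arguments of the kind developed by Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023).

Section 2 describes the problem and the procedure, and Section 3 states the theorems. Section 4 gives a multistage example, and Section 5 discusses limitations. All proofs are in the supplementary materials.

## 2. Method

### 2.1. Problem Setup and Assumptions

Each of $n$ independent trial participants contributes $(H_1,A_1,\dots,H_T,A_T,Y,R)$. Here $H_t$ is the history before treatment $A_t\in\{-1,1\}$, the reward is $Y\in[0,1]$, and $R\in[0,1]^m$ collects the cumulative risks. The *profile* $S\in[0,1]^d$, with $d\ge1$, consists of some or all of the baseline variables. Vector inequalities are coordinatewise, a scalar added to a vector is added to each coordinate, and $\|\cdot\|$ is the maximum norm.

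A *plan* is a DTR whose rules do not use $S$. For a patient with $S=s$, any DTR acts as the plan obtained by fixing that argument at $s$. Let $\Pi$ be a class of plans, possibly all of them. A *mixture* draws one of finitely many plans in $\Pi$ at baseline.

**Assumption 1.** Consistency and sequential ignorability hold. The assignment probabilities $p(a\mid H_t)$ are known and are at least $c_1>0$.

Put $B=c_1^{-T}$ and $n_*=n/B$. Fix a version of the conditional law given $S=s$ for every $s$. The reward and risk of a plan at profile $s$ are

$$V_s(\pi)=E[YW(\pi)\mid S=s],\quad r_s(\pi)=E[RW(\pi)\mid S=s],\quad W(\pi)=\prod_{t=1}^T\frac{\mathbb I(A_t=\pi_t(H_t))}{p(A_t\mid H_t)}.$$

All three quantities extend linearly to mixtures. Note that $0\le W\le B$ and $E[W\mid S]=1$.

We call a function $f$ on $[0,1]^d$ *$(\beta,L)$-smooth* if, for each $s$, some polynomial $q_s$ of degree less than $\beta$ satisfies $|f(x)-q_s(x)|\le L\|x-s\|^\beta$ for all $x$.

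**Assumption 2.** The density of $S$ lies between $f_{\min}>0$ and $f_{\max}$. For every $\pi\in\Pi$, each coordinate of $s\mapsto r_s(\pi)$ is $(\beta,L)$-smooth. These constants are known.

**Assumption 3.** For the threshold $\tau\in[0,1]^m$, a known plan $\pi_0\in\Pi$ and a known $\zeta\in(0,1]$ satisfy $r_s(\pi_0)\le\tau-\zeta$ for all $s$.

The *model* is the set of laws satisfying Assumptions 1–3. It imposes no Markov property. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(\beta,L,d,m,f_{\min},f_{\max},\zeta)$.

The benefit-risk frontier at $s$ is

$$F_s(z)=\sup\{V_s(\pi):\ \pi\text{ is a mixture},\ r_s(\pi)\le z\}.$$

A procedure uses the trial to assign a mixture $\hat\pi_s$ to each profile. We call it **safe** if

$$E\,r_s(\hat\pi_s)\le\tau\quad\text{for every }s\text{ and every law in the model},\tag{1}$$

where $E$ averages over the trial. Its regret is $\mathrm{Reg}(s)=F_s(\tau)-E\,V_s(\hat\pi_s)$. Condition (1) implies the corresponding population constraint under every distribution of $S$.

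We now fix $s$ and usually omit it from the notation. Let $\Lambda=2/\zeta$ and $\mathcal L=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$. Define

$$G(\lambda)=\sup_{\pi\in\Pi}\{V(\pi)-\lambda\cdot r(\pi)\},\qquad \bar F(z)=\min_{\lambda\in\mathcal L}\{G(\lambda)+\lambda\cdot z\}.$$

Let $\lambda^*$ attain the minimum at $z=\tau$. The departure of the frontier from its tangent plane is measured by

$$\Omega(\tau,u)=\max_{\|v\|\le u}\{\bar F(\tau)+\lambda^*\cdot v-\bar F(\tau+v)\}.$$

**Lemma 1.** Suppose Assumptions 1 and 3 hold.

(a) The function $\bar F$ is concave, nondecreasing, $\Lambda$-Lipschitz, and at most 1. It equals $F$ on $\{z\ge\tau-\zeta/2\}$. Every mixture satisfies

$$V(\pi)\le F(\tau)+\lambda^*\cdot\{r(\pi)-\tau\}.\tag{2}$$

(b) For Lebesgue almost every $\tau$, $\sup_{u>0}\Omega(\tau,u)/u^2<\infty$. The average of $\Omega(\tau,u)$ over any cube of side $\varrho$ is at most $m^2\Lambda u^2/\varrho$.

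### 2.2. A General Procedure for Risk Control

We estimate risks by local polynomial regression of $RW(\pi)$ on $S$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold. From $N$ participants and a bandwidth $h\in(0,1]$, one can construct an estimator $\tilde r$ with $\|\tilde r(\pi)\|\le CB$ such that, with $M=Nh^d$, every fixed mixture $\pi$ and every $y\ge1$ satisfy

$$\|E\tilde r(\pi)-r(\pi)\|\le C(h^\beta+e^{-cM}),\tag{3}$$

$$P\Big[\|\tilde r(\pi)-r(\pi)\|>C\big\{h^\beta+\sqrt{By/M}+By/M\big\}\Big]\le Ce^{-y}.\tag{4}$$

Half of the trial is used to build a *pilot*, which consists of:

- a finite set of candidate plans containing $\pi_0$;
- estimates $\hat r(\pi)\in[0,1]^m$ for the candidates, extended linearly to mixtures;
- for each target $z\ge\hat r(\pi_0)+\zeta/2$, a mixture $\pi^z$ of candidates with $\hat r(\pi^z)\le z$.

Sections 2.3 and 2.4 give two pilots. Let $K=\lceil(1+\beta/d)\log_2n_*\rceil$. The other half of the trial supplies disjoint batches of sizes $n_k=\lfloor n/(4k^2)\rfloor$, $k=1,\dots,K$. Let $\tilde r_k$ be the estimator of Lemma 2 on batch $k$. Its bandwidth $h$, and an offset $\delta\in[0,\zeta/4]$, may depend on the pilot data.

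Start from $z_1=\tau-\delta$. For $k=1,\dots,K$, set

$$z_k^+=\max\{z_k,\ \hat r(\pi_0)+\zeta/2\},\qquad \pi_k=\pi^{z_k^+},\qquad z_{k+1}=z_k+\hat r(\pi_k)-\tilde r_k(\pi_k),\tag{5}$$

where the maximum is coordinatewise. The output is

$$\hat\pi_s=\sum_{k=1}^K2^{-k}\pi_k+2^{-K}\pi_0.\tag{6}$$

If the sample size is below a constant determined by the proofs, the procedure returns $\pi_0$.

Each round has the same weight as all later rounds together. Thus any risk that the pilot understates in round $k$ can be repaid by lowering the later target by the same amount.

For the analysis, let $\kappa$ be an independent index with $P(\kappa=k)=2^{-k}$ for $k\le K$ and $P(\kappa=K+1)=2^{-K}$. Put $\pi_{K+1}=\pi_0$. Let $e_0$ be the largest value of $\|\hat r(\pi)-r(\pi)\|$ over the candidates, and define

$$e_k=\|\tilde r_k(\pi_k)-r(\pi_k)\|,\qquad D_k=ke_0+\sum_{j=1}^{k-1}e_j.$$

The effective target in round $k\le K$ is $\rho_k=z_k+r(\pi_k)-\hat r(\pi_k)$, and we put $\rho_{K+1}=z_{K+1}$. The shortfall of round $k$ from the tangent plane is

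$$\ell_k=F(\tau)+\lambda^*\cdot(\rho_k-\tau)-V(\pi_k).$$

**Lemma 3.** Suppose Assumptions 1–3 hold. Let $b=C\{h^\beta+\sum_{k\le K}2^{-k}e^{-cn_kh^d}\}$, with the constants of (3). Then

$$E\,r(\hat\pi_s)\le\tau+E\{b-\delta+(D_\kappa-\zeta/4)_+\},\tag{7}$$

$$\mathrm{Reg}(s)\le E\ell_\kappa+\Lambda E(b+\delta).\tag{8}$$

Moreover, $\|z_k-\tau\|+e_0\le D_k+\delta$, and $z_k^+=z_k$ whenever $D_k\le\zeta/4$.

### 2.3. A Pilot from Unconstrained Learning

Let $\eta=1/n_*$. On one quarter of the trial, apply any unconstrained DTR learner to the composite outcome $Y-\lambda\cdot R$, for $\lambda$ in the grid $\mathcal L\cap(\eta/m)\mathbb Z^m$. Let $\pi_\lambda\in\Pi$ be the resulting plan at $s$. For other $\lambda\in\mathcal L$, round each coordinate down to the grid. The learner's regret is

$$\epsilon_n(s)=E\hat\epsilon,\qquad \hat\epsilon=\max_{\lambda\text{ in the grid}}\{G(\lambda)-V(\pi_\lambda)+\lambda\cdot r(\pi_\lambda)\}.$$

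The candidates are these plans and $\pi_0$. On another quarter, compute $\hat r$ from Lemma 2 with bandwidth $h_0=(\log n_*/n_*)^{1/(2\beta+d)}$, and truncate it to $[0,1]^m$.

We obtain $\pi^z$ by dual subgradient averaging (Nedić and Ozdaglar 2009). Put

$$z'=z-\eta,\qquad \Gamma=1+\|z'\|,\qquad \sigma=\frac{\eta}{m\Gamma^2},\qquad J=\Big\lceil\frac{\Lambda+1}{\sigma\eta}\Big\rceil.$$

Start from $\lambda_1=0$. At step $i$, let $\pi_{(i)}=\pi_{\lambda_i}$ if $\lambda_i\in\mathcal L$, and let $\pi_{(i)}=\pi_0$ otherwise. Then update

$$\lambda_{i+1}=\big[\lambda_i+\sigma\{\hat r(\pi_{(i)})-z'\}\big]_+.$$

Let $\pi^z$ be the uniform mixture of $\pi_{(1)},\dots,\pi_{(J)}$. The learner needs to be fitted only at the grid points visited.

**Lemma 4.** If $\eta\le\zeta/2$ and $z\ge\hat r(\pi_0)+\zeta/2$, then $\hat r(\pi^z)\le z$ and

$$V(\pi^z)\ge\frac1J\sum_{i=1}^J\bar F\{z+r(\pi_{(i)})-\hat r(\pi_{(i)})\}-\hat\epsilon-3\Lambda\eta.$$

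With this pilot, we run (5) using

$$h=n_*^{-1/(\beta+d)},\qquad \delta=C_1a_n,\qquad a_n=n_*^{-\beta/(\beta+d)},$$

where $C_1$ is a sufficiently large constant. This bandwidth equates the bias $h^\beta$ with the variance $1/(n_*h^d)$.

### 2.4. A Pilot for Finitely Many Plans

**Assumption 4.** The class $\Pi$ is finite, and $s\mapsto V_s(\pi)$ is $(\beta,L)$-smooth for each $\pi\in\Pi$.

The class of all plans is finite when $S=H_1$ and the intermediate covariates take finitely many values, as responder status does. Plans that differ only on histories they never reach are listed once. Whenever Assumption 4 is used, constants may also depend on $B$ and $|\Pi|$.

Now $F_s(\tau)$ is the value of a linear program in the mixing weights, with data $(V_s,r_s,\tau)$. When its solution is unique, its *pattern* is the set of plans used together with the set of binding constraints. Define the gap $g(s)\in[0,1]$ as the largest number such that all programs whose data are at distance less than $g(s)$ have unique solutions with one common pattern. This is a distance to degeneracy of the kind studied by Cheung and Cucker (2004). When the constraints are far from binding, it is half the reward difference between the two best plans.

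On half of the trial, compute $\hat V$ and $\hat r$ from Lemma 2 with bandwidth $n^{-1/(2\beta+d)}$, truncating to $[0,1]$. Let $\pi^z$ solve the program with data $(\hat V,\hat r,z)$, and let $\hat g$ be the gap of $(\hat V,\hat r,\tau)$. With $u_n=n^{-\beta/(2\beta+d)}$, we run (5) using

$$h=\left\{\frac{(\log n)^{10}}{n\max(\hat g,u_n)^2}\right\}^{1/d},\qquad \delta=C_1h^\beta.\tag{9}$$

Again $C_1$ is sufficiently large. The frontier is flat near $\tau$ when the gap is positive, so (9) accepts nearly as much noise as the flat piece can absorb.

## 3. Theoretical Results

Our first theorem holds for any learner and requires no margin condition.

**Theorem 1.** Under Assumptions 1–3, the procedure of Section 2.3 is safe for every $n$. At every profile $s$,

$$\mathrm{Reg}(s)\le\epsilon_n(s)+Ca_n+16\sum_{i\ge0}16^{-i}\,\Omega\big(\tau,C2^i\sqrt{a_n}\big).\tag{10}$$

In particular, the following bounds hold.

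(a) If $\Omega(\tau,u)\le Hu^2$ for all $u>0$, then

$$\mathrm{Reg}(s)\le\epsilon_n(s)+C(1+H)\,(nc_1^T)^{-\beta/(\beta+d)}.$$

For every law and profile, such a finite $H$ exists at almost every $\tau$.

(b) If Assumption 3 holds throughout a cube of thresholds of side $\varrho$, then the average of $\mathrm{Reg}(s)$ over that cube is at most $\epsilon_n(s)+Ca_n/\varrho$.

To interpret $\epsilon_n$, let $\Delta_{t,\lambda}$ be the optimal $Q$-function contrast at stage $t$ for the outcome $Y-\lambda\cdot R$, and take $\Pi$ to be all plans. Suppose the learner uses the signs of estimates with uniform error $\xi_n$. Suppose also that $P(0<|\Delta_{t,\lambda}|\le u\mid S=s)\le C_0u$ for all $t,\lambda,u$. Its regret is the sum over stages of the expected absolute contrast at wrong decisions, and a wrong decision requires $|\Delta_{t,\lambda}|\le\xi_n$. Hence $\epsilon_n(s)\le TBC_0E\xi_n^2$. For fixed $T$, a root mean squared error of order $n^{-\beta/(2\beta+2d)}$ therefore makes the entire bound in (a) of order $a_n$.

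The next theorem gives lower bounds. Parts (a) and (b) hold at each fixed law satisfying the conditions, even for a procedure designed with that law in mind.

**Theorem 2.** Let $P$ satisfy Assumptions 1–3 with $(L/2,2\zeta)$ in place of $(L,\zeta)$. Suppose that $R_1$ is binary, and that its success probability given all other variables lies in $[c_0,1-c_0]$ for some $c_0>0$. Fix a profile $s$ at which $\lambda_1^*>0$. The following hold for all $n$, where $c$ may also depend on $c_0$, $\lambda_1^*$ and $\mu$.

(a) Every safe procedure has $\mathrm{Reg}(s)\ge cn^{-\beta/d}$ at $P$.

(b) Suppose that, for some $\mu>0$ and all $z\in[0,1]^m$,

$$F_s(z)\le F_s(\tau)+\lambda^*\cdot(z-\tau)-\mu(z_1-\tau_1)^2.\tag{11}$$

Then every safe procedure has $\mathrm{Reg}(s)\ge cn^{-\beta/(\beta+d)}$ at $P$.

(c) Suppose that a procedure, safe or not, achieves both $r_s(\hat\pi_s)\le\tau+u$ and $V_s(\hat\pi_s)\ge F_s(\tau)-u$ with probability at least $3/4$ under every law in the model. Then $u\ge cn^{-\beta/(2\beta+d)}$.

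These bounds remain true if the procedure is given the optimal plans for all composite outcomes.

When $m=1$, a finite negative second derivative of $F_s$ at $\tau$ implies both (11) and the condition of Theorem 1(a). At such a law, the cost of not knowing the risks is of exact order $n^{-\beta/(\beta+d)}$, with no logarithmic gap. Part (c) shows that a high-probability guarantee cannot reach this order.

For finitely many plans, we can account for the whole regret, including the cost of learning the rewards.

**Theorem 3.** Under Assumptions 1–4, the procedure of Section 2.4 is safe. For $n\ge3$, every $s$, and a constant $A$ depending only on $\beta/d$,

$$\mathrm{Reg}(s)\le C(\log n)^A\min\big[n^{-\beta/(2\beta+d)},\ \{ng(s)^2\}^{-\beta/d}\big].\tag{12}$$

Let $\nu$ be any distribution of profiles satisfying $\nu\{g\le u\}\le C_0u^\alpha$ for all $u>0$, where $\alpha\ge0$. Then, with $C$ also depending on $(C_0,\alpha)$,

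$$\int\mathrm{Reg}\,d\nu\le C(\log n)^{A+1}\big\{n^{-\beta(1+\alpha)/(2\beta+d)}+n^{-\beta/d}\big\}.\tag{13}$$

Conversely, take one stage with equal randomization, two plans, one risk, uniform profiles, $\tau=1/2$, $\zeta=1/8$, and $C_0\ge\{8/\min(L,1)\}^\alpha$. For every safe procedure, the supremum of $\int\mathrm{Reg}\,d\nu$ over pairs $(P,\nu)$ satisfying these conditions is at least a constant times the expression in braces in (13).

The first term in (13) is the familiar rate for unconstrained classification under a margin condition (Audibert and Tsybakov 2007). It dominates when $\alpha\le2\beta/d$. In that range, enforcing the constraints at every profile does not change the exponent. The procedure uses neither $\nu$ nor $\alpha$.

## 4. A Multistage Example

The following example shows that the factor $c_1^T$ in Theorem 1 enters with the correct power.

Let $m=1$, let $S$ be uniform, and let $p(1\mid H_t)=c_1\le1/2$ at every stage. An independent marker $U\sim\mathrm{Unif}[0,1]$ is observed just before stage $T$. If $A_t=-1$ for some $t<T$, then $Y=0$ and $R=1$. Otherwise $Y$ and $R$ are conditionally independent Bernoulli variables with the following means.

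| Final treatment | Mean of $Y$ | Mean of $R$ |
|---|---|---|
| $A_T=-1$ | $1/2$ | $1/4$ |
| $A_T=1$ | $1-U/2$ | $3/4$ |

Let $\Pi$ contain all plans, and take $\pi_0=(1,\dots,1,-1)$ and $\zeta=1/8$. For $\tau\in[3/8,5/8]$, the optimal plan gives treatment 1 before stage $T$, and gives it at stage $T$ when $U\le2\tau-1/2$. The frontier has second derivative $-2$ within distance $\zeta/2$ of $\tau$. Thus Theorem 1(a) applies with $H$ independent of $T$.

**Proposition 1.** At this law, if $nc_1^T\ge1$, every safe procedure satisfies

$$\mathrm{Reg}(s)\ge c\,(nc_1^T)^{-\beta/(\beta+d)}$$

for all $s$ and all $\tau\in[3/8,5/8]$. The constant $c$ depends only on $(\beta,L,d)$.

## 5. Discussion

The cost of enforcing a risk limit for each profile depends on the shape of the frontier. Bias in the risk estimate must always be offset, whereas noise is costly only to the extent that the frontier bends. This gives the exponent $\beta/(\beta+d)$ on curved parts of the frontier and, up to logarithms, $\beta/d$ on the flat parts arising from finitely many plans.

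The guarantee (1) averages over the trial. Given one realized trial, the risk at a profile may exceed the threshold, and undersmoothing makes such fluctuations larger. When the realized regimen must be certified, the slower rate in Theorem 2(c) applies.

The procedure also needs the smoothness constants. Theorem 2 shows that the smoothness class over which safety is required limits the rate, even when the true law is smoother. Our offsets use worst-case constants and would be conservative in small trials. We have not studied their numerical performance.

Two questions remain open. At a kink of the frontier, (10) gives only $\epsilon_n+O(\sqrt{a_n})$, and we have a bandwidth that adapts to the frontier only for finitely many plans. We also do not know which logarithmic factors in Theorem 3 are necessary.

## Supplementary Materials

### S.1. Proof of Lemma 1

(a) The function $\bar F$ is a minimum of affine functions with slopes in $\mathcal L$, and $G(0)\le1$. This gives its first four properties. Weak duality gives $F\le\bar F$.

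The function $F$ is concave and nondecreasing, and it takes values in $[0,1]$ on $\{z\ge\tau-\zeta\}$. At any $z\ge\tau-\zeta/2$ it therefore has a supergradient $\lambda\ge0$. Since

$$0\le F(z-\zeta/2)\le1-\|\lambda\|_1\zeta/2,$$

we have $\lambda\in\mathcal L$. Every plan satisfies $V(\pi)\le F\{r(\pi)\}\le F(z)+\lambda\cdot\{r(\pi)-z\}$. Hence $\bar F(z)\le G(\lambda)+\lambda\cdot z\le F(z)$. In particular, $F(\tau)=G(\lambda^*)+\lambda^*\cdot\tau$, which gives (2).

(b) The function $\psi(v)=\bar F(\tau)+\lambda^*\cdot v-\bar F(\tau+v)$ is convex and nonnegative, with $\psi(0)=0$. Let $\mathbf e_j$ be the coordinate vectors. Convexity gives $\psi(v)\le m^{-1}\sum_j\psi(mv_j\mathbf e_j)$, so

$$\Omega(\tau,u)\le\frac1m\sum_{j=1}^m\{2\bar F(\tau)-\bar F(\tau+mu\mathbf e_j)-\bar F(\tau-mu\mathbf e_j)\}.$$

The restriction $f$ of $\bar F$ to a coordinate line is concave with slopes in $[0,\Lambda]$. Thus $\vartheta=-f''$ is a measure of mass at most $\Lambda$, and

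$$2f(x)-f(x+a)-f(x-a)=\int(a-|y-x|)_+\,\vartheta(dy).$$

The integral of this expression over $x$ is at most $\Lambda a^2$. Taking $a=mu$ and applying Fubini's theorem gives the bound on the average.

The expression is also at most $a\,\vartheta[x-a,x+a]$. By Lebesgue's differentiation theorem, $\sup_{a>0}\vartheta[x-a,x+a]/a$ is finite for almost every $x$. Fubini's theorem gives the remaining claim. ∎

### S.2. Proof of Lemma 2

Choose a cube $Q\subset[0,1]^d$ of side $h$ that contains $s$. Let $U(x)$ be the vector of monomials of degree less than $\beta$, in coordinates that map $Q$ onto $[0,1]^d$. Define

$$\Sigma=M^{-1}\sum_{i=1}^NU(S_i)U(S_i)^\top\mathbb I(S_i\in Q).$$

The lower bound on the density gives $E\Sigma\succeq2c'I$ for a constant $c'>0$. Let $\mathcal E$ be the event that $\Sigma\succeq c'I$ and that $Q$ contains at most $2f_{\max}M$ of the $S_i$. Bernstein's inequality, applied to each entry of $\Sigma$, gives $P(\mathcal E^c)\le Ce^{-cM}$.

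On $\mathcal E$, put $\omega_i=M^{-1}U(s)^\top\Sigma^{-1}U(S_i)\mathbb I(S_i\in Q)$. Off $\mathcal E$, put $\omega_i=0$. Define

$$\tilde r(\pi)=\sum_i\omega_iR_iW_i(\pi).$$

We always have $\max_i|\omega_i|\le C/M$ and $\sum_i|\omega_i|\le C$, so $\|\tilde r(\pi)\|\le CB$. On $\mathcal E$, the weights satisfy $\sum_i\omega_iq(S_i)=q(s)$ for every polynomial $q$ of degree less than $\beta$. The bias given the profiles is therefore at most $Ch^\beta$ on $\mathcal E$. Off $\mathcal E$, the error is at most 1. This proves (3).

Given the profiles, the summands are independent. In each coordinate they are bounded by $CB/M$, and their total variance is at most $B\sum_i\omega_i^2\le CB/M$. Bernstein's inequality proves (4) on $\mathcal E$.

If $y\le cM$, then $P(\mathcal E^c)\le Ce^{-y}$. If $y>cM$, the threshold in (4) exceeds 1 when $C$ is large enough, so $\mathcal E^c$ contributes nothing. ∎

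### S.3. Proof of Lemma 3

For $k\le K$, the update (5) gives

$$\rho_k=2z_k-z_{k+1}+r(\pi_k)-\tilde r_k(\pi_k).$$

The terms involving the targets telescope:

$$\sum_{k=1}^K2^{-k}\rho_k+2^{-K}\rho_{K+1}=z_1+\sum_{k=1}^K2^{-k}\{r(\pi_k)-\tilde r_k(\pi_k)\}.$$

Batch $k$ is independent of $(\pi_k,h)$. Applying (3) conditionally yields

$$\|E\rho_\kappa-\tau+E\delta\|\le Eb.\tag{14}$$

Since $\mathrm{Reg}(s)=E\ell_\kappa-\lambda^*\cdot(E\rho_\kappa-\tau)$, inequality (8) follows.

Next, $\|z_{j+1}-z_j\|\le e_0+e_j$, so $\|z_k-\tau\|\le\delta+D_k-e_0$. Also $\hat r(\pi_0)\le\tau-\zeta+e_0$ and $\delta\le\zeta/4$. Therefore

$$0\le z_k^+-z_k\le(D_k+\delta-\zeta/2)_+\le(D_k-\zeta/4)_+.$$

Because $\hat r(\pi_k)\le z_k^+$, it follows that $r(\pi_k)\le\rho_k+(D_k-\zeta/4)_+$ for $k\le K$. The same inequality holds for $k=K+1$, since $r(\pi_0)-z_{K+1}\le D_{K+1}+\delta-\zeta$. Taking expectations and using (14) proves (7). ∎

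### S.4. Proof of Lemma 4

Write $v_i=\hat r(\pi_{(i)})-z'$, so that $\|v_i\|\le\Gamma$. If $\lambda_i\notin\mathcal L$, then $v_i\le-(\zeta/2-\eta)\le0$, and $\|\lambda_i\|_1$ does not increase. Any other step increases it by at most $\sigma m\Gamma\le1$. Hence $\|\lambda_i\|_1\le\Lambda+1$ throughout.

Since $\lambda_{J+1}\ge\sigma\sum_iv_i$, we obtain $J^{-1}\sum_iv_i\le\eta$. This is the claim $\hat r(\pi^z)\le z$.

Expanding squared Euclidean norms gives

$$0\le\|\lambda_{J+1}\|_2^2\le2\sigma\sum_i\lambda_i\cdot v_i+J\sigma^2m\Gamma^2.$$

Thus $J^{-1}\sum_i\lambda_i\cdot v_i\ge-\eta$.

We claim that every step satisfies

$$V(\pi_{(i)})\ge\bar F\{z'+r(\pi_{(i)})-\hat r(\pi_{(i)})\}+\lambda_i\cdot v_i-\hat\epsilon-\Lambda\eta.\tag{15}$$

Suppose first that $\lambda_i\in\mathcal L$. Rounding down changes $\lambda_i$ by at most $\eta$ in $\ell_1$ norm and does not decrease $G$. Hence

$$V(\pi_{(i)})\ge G(\lambda_i)+\lambda_i\cdot r(\pi_{(i)})-\hat\epsilon-\eta.$$

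Substituting $r(\pi_{(i)})=\{z'+r(\pi_{(i)})-\hat r(\pi_{(i)})\}+v_i$ and using the definition of $\bar F$ gives (15).

If $\lambda_i\notin\mathcal L$, then $\lambda_i\cdot v_i\le-\Lambda(\zeta/2-\eta)=-1+\Lambda\eta$. In this case (15) follows from $\bar F\le1$ and $V\ge0$.

Now average (15) over $i$. Replacing $z'$ by $z$ costs at most $\Lambda\eta$, and $2\Lambda+1\le3\Lambda$. ∎

### S.5. Proof of Theorem 1

If $n_*$ is below a constant, the output $\pi_0$ is safe and has regret at most $1\le Ca_n$. We may therefore assume that $\eta\le\zeta/2$, $\delta\le\zeta/4$, and $n_k\ge n/(8k^2)$ for all $k\le K$.

*Moments.* There are at most $1+(1+m\Lambda n_*)^m$ candidates, and they are independent of the sample used for $\hat r$. A union bound in (4), followed by integration of the tail, gives

$$(Ee_0^4)^{1/4}\le C(\log n_*/n_*)^{\beta/(2\beta+d)}\le C\sqrt{a_n}.$$

The last step uses $\beta/(2\beta+d)>\beta/(2\beta+2d)$.

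Batch $k$ evaluates only the single mixture $\pi_k$, so it needs no union bound. We have $h^\beta=a_n$ and $B/(n_kh^d)\le8k^2a_n$. Applying (4) conditionally gives $(Ee_k^4)^{1/4}\le Ck^2\sqrt{a_n}$. By Minkowski's inequality, $(ED_k^4)^{1/4}\le Ck^3\sqrt{a_n}$. Since $\kappa$ has geometric tails,

$$ED_\kappa^4\le Ca_n^2.\tag{16}$$

The constant depends on neither $\tau$ nor $\delta$.

*Safety.* The inequality $e^{-x}\le1/x$ gives $b\le Ca_n$. The inequality $(x-\zeta/4)_+\le x^2/\zeta$, together with (16), gives $E(D_\kappa-\zeta/4)_+\le Ca_n$. For $C_1$ large enough, (7) implies (1).

*Regret.* Let $k\le K$. Apply Lemma 4 at $z_k^+$, and use monotonicity of $\bar F$ to replace $z_k^+$ by $z_k$. The resulting arguments of $\bar F$ have average $\rho_k$. By Lemma 3, they all lie within $D_k+\delta$ of $\tau$. Hence

$$\ell_k\le\Omega(\tau,D_k+\delta)+\hat\epsilon+3\Lambda\eta.$$

Since $\bar F\le1$ and $V\ge0$, we also have $\ell_{K+1}\le\Omega(\tau,D_{K+1}+\delta)+1$. Both $\eta$ and $2^{-K}$ are at most $a_n$. Thus (8) gives

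$$\mathrm{Reg}(s)\le\epsilon_n(s)+Ca_n+E\,\Omega(\tau,D_\kappa+\delta).$$

By (16), some $w=C\sqrt{a_n}$ satisfies $E(D_\kappa+\delta)^4\le w^4$. Markov's inequality gives $P(D_\kappa+\delta>2^iw)\le16^{-i}$. As $\Omega$ is nondecreasing in its second argument,

$$E\,\Omega(\tau,D_\kappa+\delta)\le\Omega(\tau,w)+\sum_{i\ge0}16^{-i}\,\Omega(\tau,2^{i+1}w).$$

This proves (10). Parts (a) and (b) follow from Lemma 1(b), because $\sum_i16^{-i}4^i<\infty$. ∎

### S.6. Proofs of Theorem 2 and Proposition 1

Fix an infinitely differentiable $\phi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$, with $\phi(0)=1$. For $h\in(0,1]$, put $\theta=c'h^\beta$ and $\phi_h(x)=\phi\{(x-s)/h\}$. By Taylor's theorem, $\theta\phi_h$ is $(\beta,L/2)$-smooth when $c'$ is small enough.

**Proof of Theorem 2.** Take $c'\le\min(\zeta,c_0)$. Define $P'$ by adding $\theta\phi_h(S)$ to the conditional success probability of $R_1$, leaving the law of all other variables unchanged.

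Since $E[W\mid S]=1$, the first risk of every plan at profile $x$ increases by $\theta\phi_h(x)$. Thus $P'$ belongs to the model. It also has the same optimal plans as $P$ for every composite outcome, so disclosing these plans does not affect the argument.

The two laws differ only when $\|S-s\|\le h$. For the whole trial, the total variation distance and the $\chi^2$ divergence of $P'$ from $P$ therefore satisfy

$$\mathrm{TV}\le Cn\theta h^d,\qquad \chi^2\le(1+C\theta^2h^d)^n-1.\tag{17}$$

The second bound is at most $Cn\theta^2h^d$ when $n\theta^2h^d\le1$.

Let $X=r_{s,1}(\hat\pi_s)-\tau_1$, where the function $r_{s,1}$ is always that of $P$. This statistic takes values in an interval of length 1. Safety under $P'$ gives $E'X\le-\theta$. Safety under $P$, together with (2), gives $\mathrm{Reg}(s)\ge-\lambda_1^*EX$.

(a) Take $h=c''n^{-1/d}$, with $c''$ so small that $\mathrm{TV}\le\theta/2$. Then $EX\le E'X+\mathrm{TV}\le-\theta/2$. Hence $\mathrm{Reg}(s)\ge\lambda_1^*\theta/2\ge cn^{-\beta/d}$.

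(b) Condition (11) strengthens the regret bound to

$$\mathrm{Reg}(s)\ge-\lambda_1^*EX+\mu EX^2,$$

and both terms are nonnegative. Take $h=n^{-1/(\beta+d)}$, so that $n\theta^2h^d\le1$. If $EX\le-\theta/2$, the first term gives the result. Otherwise $EX-E'X\ge\theta/2$, and the Cauchy–Schwarz inequality yields

$$\theta^2/4\le\chi^2\,EX^2\le Cn\theta^2h^d\,EX^2.$$

Thus $EX^2\ge c/(nh^d)=cn^{-\beta/(\beta+d)}$.

(c) Take $h=n^{-1/(2\beta+d)}$, with $c'$ so small that $\mathrm{TV}\le\sqrt{\chi^2}\le1/4$. The guarantee under $P'$ implies that $X\le u-\theta$ with $P$-probability at least $1/2$. This event therefore meets the event on which the guarantee under $P$ holds. On their intersection, (2) gives $-u\le\Lambda u-\lambda_1^*\theta$. Hence $u\ge\lambda_1^*\theta/(1+\Lambda)$. ∎

**Proof of Proposition 1.** Let $q(\pi)$ be the probability that a mixture $\pi$ gives treatment 1 at every stage. Among events of probability $q$, the integral of $1-U$ is largest on $\{U\le q\}$. Therefore

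$$V(\pi)\le\tfrac12+\tfrac12q-\tfrac14q^2,\qquad r(\pi)\ge\tfrac14+\tfrac12q.$$

Threshold plans attain both bounds. Put $q^*=2\tau-1/2\in[1/4,3/4]$ and $X=q(\hat\pi_s)-q^*$. Safety gives $EX\le0$, and

$$\mathrm{Reg}(s)\ge-\tfrac12(1-q^*)EX+\tfrac14EX^2.$$

Define $P'$ by adding $\theta\phi_h(S)$, with $\theta\le1/8$, to the mean of $R$ only when all treatments equal 1. This law belongs to the model. Safety under $P'$ gives $E'q(\hat\pi_s)\le q^*/(1+2\theta)$, and hence $E'X\le-\theta/4$.

The altered treatment sequence has probability $c_1^T$ in the trial. Taking $h=n_*^{-1/(\beta+d)}$, we obtain $\chi^2\le Cn_*\theta^2h^d$. As in part (b), either $EX\le-\theta/8$ or $EX^2\ge c/(n_*h^d)$. Both cases give the claimed bound. ∎

### S.7. Proof of Theorem 3

Write $l=\log n$, $\gamma=\max(\hat g,u_n)\le1$, and $A_0=2+10\beta/d$. We may assume that $n$ exceeds a constant. From (9),

$$n^{-\beta/d}\le h^\beta\le l^{10\beta/d}u_n,\qquad n_kh^d\ge cl^8/\gamma^2\quad(k\le K).\tag{18}$$

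*Safety.* Apply (4) to the pilot with $y$ a small multiple of $l^2$. Apply it conditionally to each batch with $y=l^2$. Outside an event of probability $Ce^{-cl^2}$, we have $e_0\le lu_n$ and $e_k\le C(h^\beta+\gamma l^{-3})$ for all $k\le K$. Since $K\le Cl$, it follows that

$$D_k+\delta\le C(l^{A_0}u_n+\gamma l^{-2})\qquad(k\le K+1).\tag{19}$$

The right side is below $\zeta/4$ for large $n$. On the exceptional event we still have $D_k\le Cl$. Consequently,

$$E(D_\kappa-\zeta/4)_+\le Cle^{-cl^2}\le n^{-\beta/d}\le Eh^\beta.$$

By (18), $b\le Ch^\beta$. Thus (7) gives safety when $C_1$ is large enough. This step does not use smoothness of the rewards.

*Pointwise regret.* Enlarge the exceptional event so that, outside it, we also have $\max_\pi|\hat V(\pi)-V(\pi)|\le lu_n$. Its probability is still at most $Ce^{-cl^2}$. This event and round $K+1$ together contribute at most $Cn^{-\beta/d}$ to (8).

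We now work outside the exceptional event, with $k\le K$. There $z_k^+=z_k$ by Lemma 3. The gap is a 1-Lipschitz function of the program's data, so $|\hat g-g|\le lu_n$.

Suppose first that $g\ge l^{A_0+1}u_n$. Then $g/2\le\gamma\le2g$. By (19), the data $(\hat V,\hat r,z_k)$ are at distance less than $g$ from $(V,r,\tau)$. Hence $\pi_k$ has the same pattern as the true optimal mixture.

By complementary slackness, every plan used by $\pi_k$ attains $G(\lambda^*)$. Moreover, $\hat r_j(\pi_k)=z_{k,j}$ whenever $\lambda_j^*>0$. It follows that

$$V(\pi_k)=G(\lambda^*)+\lambda^*\cdot r(\pi_k)=G(\lambda^*)+\lambda^*\cdot\rho_k.$$

Thus $\ell_k=0$, and (8) gives $\mathrm{Reg}(s)\le Cl^{10\beta/d}(ng^2)^{-\beta/d}$.

Suppose next that $g<l^{A_0+1}u_n$. Then (19) gives $D_k+\delta\le x$, where $x=Cl^{A_0+1}u_n\le\zeta/2$. Mix the true optimal mixture with $\pi_0$, giving $\pi_0$ weight $2x/\zeta$. The result has risk at most $\tau-2x$ and reward at least $F(\tau)-2x/\zeta$. Its estimated risk is at most $\tau-x\le z_k$, so it is feasible in the program that defines $\pi_k$. Therefore

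$$V(\pi_k)\ge F(\tau)-2x/\zeta-2lu_n.$$

Since $\|\rho_k-\tau\|\le x$, we obtain $\ell_k\le Cx$, and hence $\mathrm{Reg}(s)\le Cx$.

The identity $(ng^2)^{-\beta/d}=u_n(u_n/g)^{2\beta/d}$ shows that both cases imply (12), with $A=(A_0+1)(1+2\beta/d)$.

*Integrated regret.* Splitting the range of $g$ dyadically gives

$$\int\min\{1,(u_n/g)^{2\beta/d}\}\,d\nu\le C\sum_{i\ge0:\,2^iu_n<1}2^{-2i\beta/d}(2^iu_n)^\alpha\le Cl\,u_n^{\min(\alpha,\,2\beta/d)}.$$

Multiplying by $Cl^Au_n$ proves (13).

*Lower bound.* Let all outcomes be conditionally independent Bernoulli variables, and call the two plans $\pi_0$ and $\pi'$.

First give these plans the constant reward and risk pairs $(1/4,1/4)$ and $(3/4,3/4)$, respectively. Then $\lambda^*=1$ and $g=1/8$ at every profile. The margin condition holds for every $\nu$, and Theorem 2(a) gives the term $n^{-\beta/d}$.

Next give both plans risk $1/4$. Put $c_2=\min(L,1)/4$, $h=n^{-1/(2\beta+d)}$, and $\theta=c'h^\beta$ with $c'\le c_2$ small. Consider the two laws with

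$$V_x(\pi_0)=\tfrac12,\qquad V_x(\pi')=\tfrac12+c_2x_1\pm\theta\phi(x/h).$$

Both satisfy Assumptions 1–4. Let $\nu$ put mass $\theta^\alpha$ at the origin and its remaining mass at $(1,\dots,1)$. The gaps at these points are $\theta/2$ and $c_2/2$, so the margin condition holds under both laws.

As in (17), the two trial distributions have total variation distance at most $1/2$ when $c'$ is small. Under one of them, the expected weight placed on the inferior plan at the origin is therefore at least $1/4$. Regret is nonnegative at both points, since the constraint is slack. Hence

$$\int\mathrm{Reg}\,d\nu\ge\theta^{1+\alpha}/4=cn^{-\beta(1+\alpha)/(2\beta+d)}.$$

Combining the two constructions completes the proof. ∎
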